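# Distance-sensitive set representations that hide whole clusters: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance-sensitive set representation reports, with error $\alpha$, whether a query is within distance $r$ of a $k$-point set or farther than $cr$ from it. Cesaretti recently gave one that hides any single point under differential privacy. We ask whether one can hide an entire cluster, meaning any number of points of diameter at most $\tau r$. In Hamming space the answer changes at $c=1+\tau$. For fixed $c>1+\tau$ and any $\delta>0$ we obtain $(\varepsilon,\delta)$-privacy with $\varepsilon=O(\log(k/\alpha\delta))$. This bound depends on neither the dimension nor the cluster sizes, and it holds even when $k$ counts clusters rather than points. For fixed $\tau$, fixed $\alpha\le10^{-3}$, inverse-polynomial $\delta$, and worst-case radius and dimension, we determine the optimal $\varepsilon$ on both sides. It is $\Theta(k\log k)$ for fixed $1<c<1+\tau$, and $\Theta(\gamma^{-2}\log k)$ for $c=1+\tau+\gamma$ with $k^{-2/5}\le\gamma\le1$. In Euclidean space the threshold drops to $\sqrt{1+\sqrt2\,\tau+\tau^2}$. The constructions are information-theoretic and are not claimed to run in polynomial time.

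**Keywords:** differential privacy, distance-sensitive filters, near-duplicates, Rényi divergence, lower bounds

## 1. Introduction

A private set representation is a published encoding of a set $S$ that answers membership queries while concealing each element. Patel et al. [2] found the optimal trade-off between privacy and error for exact membership. Cesaretti [1] extended their construction to proximity queries in $\{0,1\}^d$. For $r=O(c\log(k/\alpha))$ and $c$ bounded away from 1, that construction has privacy parameter $\Theta(\log(k/\alpha))$.

One protection is lost in this extension. Exact copies of a record collapse to one element of a set, so an exact representation hides the record however often it occurs. Proximity queries are used when copies are inexact, as with edited documents or repeated biometric scans. Such copies are distinct elements, and for $w$ of them group privacy multiplies the privacy parameter by $w$. We determine when this loss can be avoided.

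**Our contribution.** We call two sets neighbors if they differ by a cluster of diameter at most $\Delta=\tau r$. Clusters are not labeled, may overlap, and may be exponentially large. For every $r$, every $c>1+\tau$ and every $\delta>0$ we achieve
$$\varepsilon=O\!\left(\frac{c(1+\tau)}{(c-1-\tau)^2}\log\frac{k}{\alpha\delta}+\log\frac1{\alpha\delta}\right)$$
on all unions of $k$ clusters. The encoder combines all nets of $S$ in a power mean, with weights that maximize its normalizing constant. Privacy follows from the first-order optimality condition, which does not involve the number of nets.

We prove matching lower bounds for fixed $\tau$ and small fixed $\alpha$, provided $\delta$ and $c-1-\tau$ are not too small (Theorem 5.6). For fixed $1<c<1+\tau$, nothing improves on group privacy by more than a constant factor. The same encoder attains the Euclidean threshold, which is strictly smaller than the triangle inequality suggests (Theorem 5.7).

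**Organisation.** Section 2 discusses earlier work and Section 3 fixes definitions. The construction is in Section 4. Section 5 contains its analysis, the lower bounds and the main theorems. Section 6 lists what remains open.

## 2. Related work

### 2.1. Distance-sensitive filters and their privacy

Kirsch and Mitzenmacher [4] introduced distance-sensitive filters, and Goswami et al. [3] removed their false negatives. The closest work to ours is [1], which combines the signatures of [3] with the linear systems of [2]. Andoni et al. [5] and Aumüller et al. [6] privately count near neighbors. In all of these private structures the protected unit is one point.

### 2.2. Privacy of near-duplicates

Kandpal et al. [7] point out that near-duplicates can have a large joint effect despite differential privacy. Deleting them beforehand can itself leak information [8], and the sensitivity bounds of Hu et al. [9] for deduplication grow with the cluster size. Element-level privacy [10] hides any number of a user's records in one cell of a partition fixed in advance. Distance-based privacy [11] hides a small displacement of one record. We protect every set of small diameter.

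### 2.3. Positioning of our work

Our construction uses the parity signatures of [12], arranged as asymmetric locality-sensitive filters [13]. The encoder is a variant of the exponential mechanism [14] whose output law has the form of Sibson's information-radius center [15]. The privacy proof adapts the van Erven–Harremoës inequality for such centers, proved by Nakiboğlu [16], and ends with the usual conversion from Rényi privacy [17]. We compress the output by minimal random coding, as in [18].

The lower bounds are tracing arguments in the spirit of [19]. They use noise operators, as do lower bounds for near-neighbor search [20]. To our knowledge, the thresholds, the rates around them, and a privacy bound independent of cluster size are new.

## 3. Preliminaries

### 3.1. Differential privacy

Let $(X,D)$ be a finite metric space, with $D(u,\emptyset)=\infty$. A *cluster* is a set of diameter at most $\Delta$.

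**Definition 3.1.** Two sets are *neighbors* if one is the union of the other with a cluster. An algorithm $M$ is *$(\varepsilon,\delta)$-DP for clusters* if, for all neighbors $S,S'$ and all events $\mathcal R$,
$$\Pr[M(S)\in\mathcal R]\le e^\varepsilon\Pr[M(S')\in\mathcal R]+\delta .$$
Public randomness counts as part of the output.

For $\Delta=0$ this is the notion used in [1, 2].

### 3.2. Standard inequalities

Hoeffding's inequality says that an average of $n$ independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-2nt^2}$. The same holds for the lower tail.

On the uniform cube, let $T_\rho$ multiply each Fourier coefficient of degree $j$ by $\rho^j$. Bonami's hypercontractive inequality [21, Chapter 9] states that $\|T_\rho f\|_\ell\le\|f\|_2$ for $\ell\ge2$ and $0\le\rho\le(\ell-1)^{-1/2}$.

## 4. The cluster-private representation

It is tempting to pick a maximal $\Delta$-separated subset of $S$ and encode it with radius $r+\Delta$. However, one new point can displace many members of that subset. Another option is an exponential mechanism that scores each output by the subset it fits best. This also runs into trouble, because a very large cluster can contain a point that fits an output by accident. We therefore give the subsets weights that sum to one, which limits the effect of accidental fits.

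### 4.1. Setup

Let $c\ge1$ and $\Delta=\tau r$.

**Definition 4.1.** A *cluster-private representation* consists of an encoder and a decoder with the following properties on sets of at most $k$ points.

1. *Utility.* For every $S$ and $u$, the decoder accepts with probability at least $1-\alpha$ if $D(u,S)\le r$, and with probability at most $\alpha$ if $D(u,S)>cr$.
2. *Privacy.* The encoder is $(\varepsilon,\delta)$-DP for clusters.

Let $\varepsilon^*=\varepsilon^*(k,c,\tau,\alpha,\delta)$ be the infimum of those $\varepsilon$ for which such a representation exists in $\{0,1\}^d$ for all positive integers $d$ and $r$.

In the construction we assume $\alpha,\delta\in(0,1/2)$ and put $\eta=\alpha^3\delta/16$.

### 4.2. Nets and filters

**Definition 4.2.** A *net system* is a nonempty family $\mathcal I$ of subsets of $X$ that is closed under taking subsets. A *net* of $S$ is a member of $\mathcal I$ that is maximal among those contained in $S$. The system has

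- *width* $h$ if each member has at most $h$ points in any cluster;
- *reach* $r'$ if $D(u,S)\le r$ implies $D(u,I)\le r'$ for every $S$ and every net $I$ of $S$.

A set is *$k$-small* if all its nets have at most $k$ points.

In Hamming space we take $\mathcal I$ to be the sets whose pairwise distances exceed $\Delta$. This system has width 1 and reach $r+\Delta$, and every union of $k$ clusters is $k$-small.

**Definition 4.3.** A *filter family of cost $A>0$* is a finite set $\Omega$ with positive weights $\nu$, together with sets $U_x,V_x\subseteq\Omega$ for $x\in X$, such that:

- (F1) $\nu(V_x)\le\alpha/2$ and $\nu(U_x)=(2/\alpha)e^{-A}$;
- (F2) $\nu(U_x\setminus V_u)\le\eta\,\nu(U_x)$ if $D(x,u)\le r'$;
- (F3) $\nu(U_x\cap V_u)\le(\eta/k)\,\nu(U_x)$ if $D(x,u)>cr$.

**Lemma 4.4.** *If $\kappa=cr/r'>1$, then $\{0,1\}^d$ has a filter family of cost*
$$A=O\!\left(\frac{\kappa}{(\kappa-1)^2}\log\frac k\eta+\log\frac1\eta\right).$$

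*Proof.* Let $\sigma(x)\in\{0,1\}^m$ consist of $m$ independent random parities of $x$. Each parity includes each coordinate independently with probability $(1-e^{-2/(cr)})/2$. The bits of $\sigma(x)\oplus\sigma(u)$ are then independent with mean $(1-e^{-2D(x,u)/(cr)})/2$. In the case of (F2) this mean is at most $p_1=(1-e^{-2/\kappa})/2\le1/\kappa$. In the case of (F3) it lies between $p_2=(1-e^{-2})/2>0.43$ and $1/2$.

Let $\Omega$ consist of the pairs $(\sigma,y)$ with $y\in\{0,1\}^m$. For radii $b_0\le b_1$ put $N_1=\sum_{j\le b_1}\binom mj$ and $\nu(\sigma,y)=\alpha\Pr[\sigma]/(2N_1)$. Define
$$U_x=\{(\sigma,y):|y\oplus\sigma(x)|=b_0\},\qquad V_x=\{(\sigma,y):|y\oplus\sigma(x)|\le b_1\}.$$
Then (F1) holds with $e^A=4N_1/\big(\alpha^2\binom m{b_0}\big)$. A $\nu$-random element of $U_x$ has $y=\sigma(x)\oplus v$, where $v$ has weight $b_0$ and is independent of $\sigma$.

*Case $\kappa\le100$.* Take $m=\lceil2(p_2-p_1)^{-2}\ln(k/\eta)\rceil$, $b_0=0$ and $b_1=m(p_1+p_2)/2$. Hoeffding's inequality gives (F2) and (F3). The cost is at most $m\ln2+\ln(4/\alpha^2)$, and $p_2-p_1\ge e^{-2}(1-1/\kappa)$.

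*Case $\kappa>100$.* Take $m=4\lceil25\ln(k/\eta)\rceil$, $b_0=m/4$ and $b_1=b_0+t$, where $t=2m/\kappa+\ln(1/\eta)\le0.03m$. Condition (F2) follows from
$$\Pr[|\sigma(x)\oplus\sigma(u)|>t]\le e^{(e-1)m/\kappa-t}\le\eta .$$
For (F3), condition on $v$. The bits of $y\oplus\sigma(u)$ are independent with means at least $0.43$, while $b_1\le0.28m$. So the probability of landing in $V_u$ is at most $e^{-0.045m}\le\eta/k$.

Comparing consecutive binomial coefficients gives $\binom mj\le3^{j-b_0}\binom m{b_0}$ for all $j$. Hence $A\le t\ln3+\ln(6/\alpha^2)$. ∎

### 4.3. Encoding and decoding

Fix a net system of width $h\ge1$ and reach $r'$, and a filter family of cost $A$. Define $\theta>0$ and $q$ by
$$e^{\theta A}=\frac4{\alpha\delta},\qquad q=1+\theta .$$

An encoding is a subset $\omega\subseteq\Omega$. Let $P_0(\omega)\propto\prod_{z\in\omega}\nu(z)$ be the reference distribution, with expectation $\mathbb E_0$. For $I\subseteq X$, join $s\in I$ to $z\in\omega$ whenever $z\in U_s$, and let $\mathrm{mt}(I,\omega)$ be the size of a maximum matching in this bipartite graph. Put
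$$F_I(\omega)=e^{qA\,\mathrm{mt}(I,\omega)} .$$

**Algorithm 1.**

*Encode$(S)$*

1. Among probability distributions $\pi$ on the nets of $S$, fix one that maximizes $\mathbb E_0[F_\pi^{1/q}]$, where $F_\pi=\sum_I\pi(I)F_I$. Call it $\pi_S$, and call the maximum $Z_S$.
2. Put $g_S=F_{\pi_S}^{1/q}/Z_S$. Output $\omega$ with probability $g_S(\omega)P_0(\omega)$.

*Decode$(\omega,u)$*

1. Accept if and only if $\omega\cap V_u\ne\emptyset$.

**Lemma 4.5.** *For every $S\subseteq X$:*

*(i) $1\le g_S(\omega\cup\{z\})/g_S(\omega)\le e^A$ for all $\omega$ and $z$;*

*(ii) $\mathbb E_0[F_I\,g_S^{-\theta}]\le Z_S^q$ for every $I\in\mathcal I$ with $I\subseteq S$.*

*Proof.* (i) Adding $z$ increases each matching number by 0 or 1. It therefore multiplies $F_{\pi_S}$ by a factor in $[1,e^{qA}]$.

(ii) Since $F_I$ increases with $I$, we may assume that $I$ is a net of $S$. Moving $\pi_S$ toward the point mass at $I$ cannot increase the objective, so
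$$\mathbb E_0\big[(F_I-F_{\pi_S})F_{\pi_S}^{1/q-1}\big]\le0 .$$
Substituting $F_{\pi_S}=(Z_Sg_S)^q$ gives $\mathbb E_0[F_Ig_S^{-\theta}]\le Z_S^q\,\mathbb E_0[g_S]=Z_S^q$. ∎

## 5. Analysis

### 5.1. Error probability

**Theorem 5.1.** *On every $k$-small set, both error probabilities of Algorithm 1 are at most $\alpha$.*

*Proof.* Give the pair $(I,\omega)$ probability
$$\pi_S(I)\,F_I(\omega)\,g_S(\omega)^{-\theta}P_0(\omega)/Z_S^q .$$
Summing over $I$ yields $g_S(\omega)P_0(\omega)$, the law of the encoding. It therefore suffices to bound the errors conditionally on a net $I$. The conditional law is $W\propto F_Ig_S^{-\theta}P_0$.

For $z\notin\omega$, Lemma 4.5(i) shows that the ratio $W(\omega\cup\{z\})/W(\omega)$ is

- (a) at most $e^{qA}\nu(z)$ in all cases;
- (b) at most $\nu(z)$ if $z\notin\bigcup_{s\in I}U_s$, because the matching number does not change;
- (c) at least $e^{qA-\theta A}\nu(z)=e^A\nu(z)$ if some $s\in I$ has $z\in U_s$ and $\omega\cap U_s=\emptyset$, because the matching number increases.

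Summing over $\omega\not\ni z$ shows that (a) and (b) also bound $\Pr[z\in\omega]$. By the choice of parameters,
$$e^{qA}\,\nu(U_s)\,\eta=\frac2\alpha\cdot\frac4{\alpha\delta}\cdot\eta=\frac\alpha2. \tag{1}$$

*False positives.* Let $D(u,S)>cr$. By (a), (b), (F1), (F3) and (1),
$$\Pr[\omega\cap V_u\neq\emptyset]\le\nu(V_u)+e^{qA}\sum_{s\in I}\nu(U_s\cap V_u)\le\alpha .$$

*False negatives.* Let $D(u,S)\le r$, and choose $s\in I$ with $D(u,s)\le r'$. By (c),
$$1\ge\Pr[|\omega\cap U_s|=1]\ge e^A\nu(U_s)\Pr[\omega\cap U_s=\emptyset].$$
So $\omega$ misses $U_s$ with probability at most $\alpha/2$. By (a), (F2) and (1), it meets $U_s\setminus V_u$ with probability at most $\alpha/2$. If neither event occurs, the decoder accepts. ∎

### 5.2. Differential privacy

**Theorem 5.2.** *Algorithm 1 is $(2hA,\delta)$-DP for clusters, on all subsets of $X$.*

*Proof.* We first bound the effect of adding one point $s$ to an arbitrary set $I$. A maximum matching for $I\cup\{s\}$ either avoids $s$ or matches it to some $z\in\omega\cap U_s$. Thus
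$$F_{I\cup\{s\}}(\omega)\le F_I(\omega)+e^{qA}\sum_{z\in\omega\cap U_s}F_I(\omega\setminus\{z\}).$$
For $z\in\omega$ we have $P_0(\omega)=\nu(z)P_0(\omega\setminus\{z\})$ and $g_S(\omega)\ge g_S(\omega\setminus\{z\})$. Multiplying by $g_S(\omega)^{-\theta}P_0(\omega)$ and summing over $\omega$ gives
$$\mathbb E_0[F_{I\cup\{s\}}g_S^{-\theta}]\le B\,\mathbb E_0[F_Ig_S^{-\theta}],\qquad B=1+\frac2\alpha e^{\theta A}\le\delta e^{2\theta A}. \tag{2}$$

Now let $S\subseteq S'$ be neighbors, and let $I'$ be a net of $S'$. The set $I'\cap S$ belongs to $\mathcal I$ and omits at most $h$ points of $I'$. Lemma 4.5(ii) and (2) give $\mathbb E_0[F_{I'}g_S^{-\theta}]\le B^hZ_S^q$. Averaging over $I'\sim\pi_{S'}$,
$$Z_{S'}^q\,\mathbb E_0[g_{S'}^q\,g_S^{-\theta}]\le B^hZ_S^q .$$
In the other direction, every net of $S$ is a member of $\mathcal I$ contained in $S'$. Applying Lemma 4.5(ii) to $S'$ and averaging over $\pi_S$,
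$$Z_S^q\,\mathbb E_0[g_S^q\,g_{S'}^{-\theta}]\le Z_{S'}^q .$$

The product of the two expectations is therefore at most $B^h$. Each is at least 1 by Jensen's inequality, so each is at most $B^h$. For $\omega$ drawn from $\mathrm{Encode}(S)$, Markov's inequality gives
$$\Pr\big[g_S(\omega)>e^{2hA}g_{S'}(\omega)\big]\le B^he^{-2h\theta A}\le\delta .$$
The same holds with $S$ and $S'$ exchanged. These two bounds imply the inequalities of Definition 3.1. ∎

### 5.3. Space and complexity

**Proposition 5.3.** *Let $\varepsilon=2hA$. Given public randomness, $k$-small sets can be encoded in $O(kA+\varepsilon+\log(1/\alpha\delta))$ bits, with error $2\alpha$ and $(\varepsilon,2\delta)$-DP for clusters.*

*Proof.* On $k$-small sets $1\le F_\pi^{1/q}\le e^{kA}$, and hence
$$e^{-kA}\le g_S\le e^{kA}. \tag{3}$$
Put $\xi=\alpha\delta e^{-\varepsilon}$ and $K=\lceil e^{kA}/\xi^2\rceil$. The public string consists of independent samples $\omega_1,\dots,\omega_K$ from $P_0$. The encoder outputs an index $j$ with probability proportional to $g_S(\omega_j)$, and the decoder uses $\omega_j$.

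Compare this with an ideal experiment in which $j$ is uniform, $\omega_j$ comes from Algorithm 1, and the other samples come from $P_0$. The ideal experiment is a post-processing of Algorithm 1, so it has the guarantees of Theorems 5.1 and 5.2.

Relative to a uniform index and $P_0^K$, the ideal density is $g_S(\omega_j)$. The real density is $g_S(\omega_j)/\bar g$, where $\bar g=K^{-1}\sum_ig_S(\omega_i)$. Their total variation distance is
$$\tfrac12\mathbb E|\bar g-1|\le\tfrac12\sqrt{e^{kA}/K}\le\xi/2 .$$
This adds at most $\alpha$ to the error and at most $(1+e^\varepsilon)\xi/2\le\delta$ to the additive privacy term. ∎

The public string is exponentially long, and Step 1 of the encoder may involve exponentially many nets. We make no claim of efficiency.

### 5.4. Lower bounds

Throughout this subsection $\alpha,\delta\le10^{-3}$, the value $\delta=0$ is allowed, and $k$ is sufficiently large. The encoder and decoder are arbitrary. All three bounds come from one experiment.

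**The data.** Fix a law on pairs of bits with means $p\le1/2$ and $p'$, and correlation $\beta\in(0,1)$. Let $(s,u)\in\{0,1\}^n\times\{0,1\}^n$ consist of $n$ independent such pairs. Also fix a distribution on binary strings of a common length, called *tags*.

Draw independent copies $s_1,\dots,s_N$ of $s$ and independent tags $a_{ji}$ for $j\le N$ and $i\le w$, where $Nw\le k$. Put
$$C_j=\{(s_j,a_{ji}):i\le w\},\qquad S=\bigcup_jC_j .$$
"Without tags" means that $w=1$ and the tag is empty. We will choose parameters so that:

- (H1) $N\ge k^{1/10}$ and $n\beta^2/p\le C_0\ln k$ for a constant $C_0$;
- (H2) $\Pr[D(s,u)>r]\le10^{-3}$;
- (H3) a fresh copy of $u$ followed by a fresh tag is farther than $cr$ from $S$ with probability $1-o(1)$.

**The test.** Let $\chi_J$ and $\psi_J$, for $J\subseteq[n]$, be the products of the standardized coordinates of $s$ and of $u$. These are orthonormal bases. The operator $Tf(s)=\mathbb E[f(u)\mid s]$ satisfies $T\psi_J=\beta^{|J|}\chi_J$.

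Choose a constant $c_0\in(0,C_0]$ with $c_0\ln(eC_0/c_0)\le1/50$, and put $L=c_0\ln k$. Write $T=T_{\rm lo}+T_{\rm hi}$, where $T_{\rm lo}$ keeps the terms with $|J|\le L$.

Given an encoding, let $f(u,a)$ be the probability that the decoder accepts $(u,a)$, and let $\bar f(u)=\mathbb E_af(u,a)$. Put
$$Y_j=\frac1w\sum_{i\le w}T[f(\cdot,a_{ji})](s_j).$$
Call $j$ *exposed* if $Y_j-T_{\rm lo}\bar f(s_j)\ge1/2$.

**Lemma 5.4.** *Assume (H1)–(H3).*

*(i) If $f$ comes from an encoding of $S$, then each $j$ is exposed with probability at least $0.97$.*

*(ii) For fixed $f$ and random $C_j$ without tags, $j$ is exposed with probability at most $4\beta^{2L}$.*

*(iii) For fixed $f$ and random $C_j$ with any tags, if $p=p'=1/2$ and $\beta\le1/2$, this probability is at most*
$$e^{-w/8}+(4\cdot2^{-L})^{1+1/(4\beta^2)}.$$

*Proof.* (i) Let $\phi(s)=(\beta^{|J|}\chi_J(s))_{|J|\le L}$. Since $\chi_J^2\le p^{-|J|}$,
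$$\|\phi(s)\|^2\le\sum_{i\le L}\frac{(C_0\ln k)^i}{i!}\le\Big(\frac{eC_0}{c_0}\Big)^L\le k^{1/50}.$$
The matrix $\Sigma=\mathbb E[\phi\phi^\top]$ is diagonal with entries at most 1. Its empirical version $\hat\Sigma=N^{-1}\sum_j\phi(s_j)\phi(s_j)^\top$ satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le k^{1/25}/N=o(1).$$

Let $v$ be the vector of coefficients of $\bar f$ of degree at most $L$. By Parseval's identity, $\|v\|^2\le\mathbb E_u\bar f\le1$. However $f$ depends on the data,
$$\frac1N\sum_j\big(T_{\rm lo}\bar f(s_j)\big)^2=v^\top\hat\Sigma v\le\mathbb E_u\bar f+\|\hat\Sigma-\Sigma\|_F .$$
By (H3) and the false-positive guarantee, the right side has expectation at most $\alpha+o(1)$. By symmetry the same bound holds for each $\mathbb E(T_{\rm lo}\bar f(s_j))^2$.

By (H2) and the false-negative guarantee, $\mathbb E[1-Y_j]\le0.002$. If $j$ is not exposed, then $Y_j<3/4$ or $T_{\rm lo}\bar f(s_j)>1/4$. Markov's inequality bounds the probability of this by $0.008+0.016+o(1)$.

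(ii) In general,
$$Y_j-T_{\rm lo}\bar f(s_j)=\big(Y_j-T\bar f(s_j)\big)+T_{\rm hi}\bar f(s_j).$$
Without tags the first term vanishes. Since $\|T_{\rm hi}\bar f\|_2\le\beta^L$, Markov's inequality gives the claim.

(iii) Given $s_j$, the variable $Y_j$ is an average of $w$ independent $[0,1]$-valued variables of mean $T\bar f(s_j)$. So the first term reaches $1/4$ with probability at most $e^{-w/8}$.

For the second term, $T=T_{2\beta}T_{1/2}$. Hypercontractivity with $\ell=1+1/(4\beta^2)$ gives $\|T_{\rm hi}\bar f\|_\ell\le2^{-L}$. Hence this term reaches $1/4$ with probability at most $(4\cdot2^{-L})^\ell$. ∎

**Theorem 5.5.** *Let $\alpha,\delta\le10^{-3}$ and $\tau\ge0$, and let $k$ be sufficiently large.*

*(a) For fixed $c$ and $\tau$ with $1\le c<1+\tau$, we have $\varepsilon^*=\Omega(k\log k)$.*

*(b) For $c=1+\tau+\gamma$ with $k^{-2/5}\le\gamma\le1/8$, we have $\varepsilon^*=\Omega(\gamma^{-2}\log k)$.*

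*(c) For every $c\ge1$, we have $\varepsilon^*=\Omega(1+(\log k)/c)$.*

*Proof.* (a) We make the whole data set a single cluster. Work without tags and with $N=k$. Choose $\tau'\in(c-1,\tau)$ and set $p'=(1+2/\tau')p$. Take the constant $p$ so small that $p'<1/2$ and $1+\tau'(1-p')>c$. Couple the bits so that the bit of $s$ never exceeds the bit of $u$. Then
$$\beta^2=\frac{p(1-p')}{p'(1-p)}<1 .$$

Let $\rho=p'-p$. In each coordinate, the probability of disagreement is

- $\rho$ for a coupled pair $(s,u)$;
- $2p(1-p)\le\tau'\rho<\tau\rho$ for two independent copies of $s$;
- $\rho(1+\tau'(1-p'))>c\rho$ for independent $s$ and $u$.

Take $r=\lceil(1+\zeta)\rho n\rceil$ for a small enough constant $\zeta>0$, and then $n=\lceil C\ln k\rceil$ for a large enough constant $C$. Condition (H1) holds. Hoeffding's inequality and a union bound give (H2) and (H3), and show that $S$ has diameter at most $\tau r$ with probability $1-o(1)$. In that case $S$ is a neighbor of $\emptyset$.

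Consider the event that at least $k/2$ indices are exposed. For an encoding of $S$ it has probability at least $0.94$, by Lemma 5.4(i) and Markov's inequality. For an encoding of $\emptyset$, the exposures are independent given $f$, and Lemma 5.4(ii) applies. Use the privacy inequality for each outcome of the data that forms a cluster, and average. This gives
$$0.94-o(1)\le e^\varepsilon\,2^k(4\beta^{2L})^{k/2}+\delta ,$$
so $\varepsilon=\Omega(k\log k)$.

(b) Take $p=p'=1/2$, $\beta=4\gamma$ and
$$n=\lceil64\beta^{-2}\ln k\rceil,\quad r=\lfloor n/2-3\beta n/8\rfloor,\quad w=\lceil\gamma^{-2}\ln k\rceil,\quad N=\lfloor k/w\rfloor .$$
A tag is the indicator of a uniformly random one of $k^2$ disjoint blocks, each of length $\lfloor\tau r/2\rfloor$. Every $C_j$ is then a cluster, and (H1) holds with $C_0=130$.

A deviation of $\beta n/8$ in a given direction has probability at most $e^{-\beta^2n/32}\le k^{-2}$. Since $D(s,u)$ has mean $n(1-\beta)/2$, this gives (H2). It also shows that, with probability $1-O(1/k)$, a fresh $u$ is at distance at least $n/2-\beta n/8\ge r+\gamma n$ from every $s_j$ and the fresh tag uses a new block. The distance to $S$ then exceeds
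$$r+\gamma n+\tau r-2\ge cr ,$$
because $r\le n/2$ and $\gamma n\ge4$. This proves (H3).

The set $\bigcup_{j>1}C_j$ is a neighbor of $S$, and its encoding is independent of $C_1$. Applying privacy to the event that index 1 is exposed gives
$$0.97\le e^\varepsilon\Big(e^{-w/8}+(4\cdot2^{-L})^{1+1/(64\gamma^2)}\Big)+\delta .$$
Both terms in the parentheses are $\exp(-\Omega(\gamma^{-2}\log k))$.

(c) Comparing a singleton with $\emptyset$ gives $1-\alpha\le e^\varepsilon\alpha+\delta$, so $\varepsilon\ge6$. We may therefore assume $c\le(\ln k)/11$. Work without tags, and take
$$N=k,\quad p=p'=\tfrac12,\quad n=\lceil16\ln k\rceil,\quad\beta=1-\tfrac1{4c},\quad r=\lfloor n/(4c)\rfloor .$$
Again (H1) holds with $C_0=130$. The distance $D(s,u)$ has mean $n/(8c)\ge22$, so by the Chernoff bound it exceeds twice its mean with probability at most $e^{-22/3}<10^{-3}$. This is (H2). Independent points are within distance $n/4$ with probability at most $k^{-2}$, which gives (H3).

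Removing $C_1$ as in (b) yields $0.97\le4e^{\varepsilon}\beta^{2L}+\delta$. Hence $\varepsilon\ge\max\{6,\ L/(2c)-2\}$. ∎

### 5.5. Main result

**Theorem 5.6 (Hamming space).** *Let $\tau\ge0$ and $\gamma=c-1-\tau$.*

*(i) Suppose $\gamma>0$ and $\alpha,\delta\in(0,1/2)$, and put*
$$\Lambda=\frac{c(1+\tau)}{\gamma^2}\log\frac k{\alpha\delta}+\log\frac1{\alpha\delta}.$$
*For all $d$ and $r$ there is a cluster-private representation with $\varepsilon=O(\Lambda)$ that uses $O(k\Lambda)$ bits given public randomness. Its guarantees hold on all unions of at most $k$ clusters, whatever their sizes.*

*Now fix $\tau$ and $\alpha\le10^{-3}$, let $\delta\le10^{-3}$, and let $k$ be sufficiently large.*

*(ii) If $\gamma\ge k^{-2/5}$ and $\log(1/\delta)=O(1+(\log k)/c)$, then*
$$\varepsilon^*=\Theta\!\left(1+\frac{c\log k}{(c-1-\tau)^2}\right).$$

*(iii) If $0\le\gamma<k^{-2/5}$, then $\varepsilon^*=\Omega(k^{4/5}\log k)$.*

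*(iv) If $c$ is fixed and $1<c<1+\tau$, then $\varepsilon^*=\Theta(k\log k)$.*

*Proof.* (i) Use the net system of width 1 and reach $(1+\tau)r$. Apply Lemma 4.4 with $\kappa=c/(1+\tau)$, and then Proposition 5.3, with $\alpha$ and $\delta$ halved.

(ii) The upper bound follows from (i), since $1/c\le c/\gamma^2$. For $\gamma\le1/8$ the lower bound is Theorem 5.5(b). For $\gamma>1/8$ we have $c/\gamma^2\le(9+8\tau)^2/c$, so Theorem 5.5(c) suffices.

(iii) Decreasing $c$ cannot decrease $\varepsilon^*$. Apply Theorem 5.5(b) at $\gamma=k^{-2/5}$.

(iv) The lower bound is Theorem 5.5(a). For the upper bound, run Algorithm 1 with $\Delta=0$ and with its parameter $\delta$ set to $1/4$. Then $A=O(\log k)$. By (3), the output probabilities of any two sets of at most $k$ points are within a factor $e^{2kA}$. ∎

**Comparison with prior work.** For a cluster of $w$ points, group privacy applied to [1] gives $\varepsilon=O(w\log(k/\alpha))$. For fixed $c>1+\tau$ and inverse-polynomial $\delta$, part (i) removes the dependence on $w$ entirely, at every radius. The price is the efficient encoder of [1]. Part (iv) shows that the condition on $c$ cannot be relaxed, and its hard instances have $r=\Theta(\log k)$, inside the regime of [1]. The case $\tau=0$ of Theorem 5.5(c) also shows that, for fixed $c$ and worst-case radius, the $\log k$ term in [1] is needed.

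### 5.6. Euclidean space

In Hamming space one representative per cluster reaches the threshold. In Euclidean space we keep a bounded number of representatives and reach a smaller approximation factor.

**Theorem 5.7.** *Fix $\tau>0$ and $c\ge1$, and let $c_*=\sqrt{1+\sqrt2\,\tau+\tau^2}$.*

*(i) If $c>c_*$ and $\alpha,\delta\in(0,1/2)$, then every finite $X\subset\mathbb R^d$ has a cluster-private representation for unions of $k$ clusters with $\varepsilon=O_{c,\tau}(\log(k/\alpha\delta))$.*

*(ii) If $c<c_*$ and $\alpha,\delta\le10^{-3}$, then some finite $X\subset\mathbb R^k$ requires $\varepsilon\ge k/8-1$ on sets of at most $k$ points.*

*Proof.* (i) Let $r'=(c+c_*)r/2$. Put a set in $\mathcal I$ if it has an ordering $s_1,s_2,\dots$ and witnesses $u_i\in X$ such that
$$\|u_i-s_i\|\le r,\qquad\|u_i-s_j\|>r'\ \text{ for all }j<i .$$
This family is closed under subsets. It has reach $r'$: a query within $r$ of $s\in S$ and farther than $r'$ from a net would allow $s$ to be appended to that net.

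To bound the width, take such a sequence $s_1,\dots,s_n$ inside one cluster. Let $\bar s_i$ be the mean of its first $i$ points, and let $v_i=\frac1i\sum_{j\le i}\|s_j-\bar s_i\|^2$. This is half the mean squared distance over ordered pairs, so $v_i\le\Delta^2/2$. Averaging $\|u_{i+1}-s_j\|^2$ over $j\le i$ gives
$$r'^2<\|u_{i+1}-\bar s_i\|^2+v_i\le\big(r+\|s_{i+1}-\bar s_i\|\big)^2+\Delta^2/2 .$$
Thus $\|s_{i+1}-\bar s_i\|>\rho$, where $\rho=\sqrt{r'^2-\Delta^2/2}-r$. The inequality $r'>c_*r$ is equivalent to $\rho>\Delta/\sqrt2$. The update formula for the variance now gives
$$\frac{n\Delta^2}2\ge nv_n=\sum_{i<n}\frac i{i+1}\|s_{i+1}-\bar s_i\|^2\ge(n-1-\ln n)\rho^2 .$$
Hence $n\le h$ for some $h=h(c,\tau)$, and every union of $k$ clusters is $hk$-small.

For the filters, use independent signature bits $\lfloor\langle G,x\rangle/r+b\rfloor\bmod2$, with $G$ standard Gaussian and $b$ uniform in $[0,1]$. Given $G$, the bits of $x$ and $u$ differ with probability $\mathrm{dist}(\langle G,x-u\rangle/r,\,2\mathbb Z)$. Expanding this triangle wave in a Fourier series, the probability at distance $tr$ is
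$$\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}j^{-2}e^{-\pi^2j^2t^2/2},$$
which is strictly increasing in $t$. The first case in the proof of Lemma 4.4 therefore applies, with a constant gap $p_2-p_1$ and with $hk$ in place of $k$. It gives $A=O_{c,\tau}(\log(k/\alpha\delta))$. Theorems 5.1 and 5.2 complete the proof.

(ii) For $i\le k$ let $s_i=(\Delta/\sqrt2)e_i$ and $u_i=(\Delta/\sqrt2+r)e_i$. Then $\|u_i-s_i\|=r$, and for $i\ne j$ we have $\|s_i-s_j\|=\Delta$ and $\|u_i-s_j\|=c_*r>cr$.

For uniform $b\in\{0,1\}^k$, the set $S=\{s_i:b_i=1\}$ is a neighbor of $\emptyset$. From an encoding of $S$, the answers to $u_1,\dots,u_k$ agree with $b$ in at least $3k/4$ places with probability at least $1-4\alpha$. From an encoding of $\emptyset$, this has probability at most $e^{-k/8}$. Hence $1-4\alpha\le e^{\varepsilon-k/8}+\delta$. ∎

## 6. Future work

### 6.1. Efficient encoding

Step 1 of Algorithm 1 is a concave maximization, but over exponentially many variables. We do not know whether Theorem 5.6(i) can be achieved in polynomial time.

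### 6.2. Pure privacy

The accuracy proof needs $\theta$ to be finite, and so it needs $\delta>0$. It is open whether pure privacy with $\varepsilon=O(\log k)$ is possible for unions of $k$ clusters of unbounded size in unbounded dimension.

### 6.3. The remaining parameter ranges

Our bounds do not match when $\tau$ grows with $k$, when $\delta$ is smaller than Theorem 5.6(ii) allows, or when $0\le c-1-\tau\ll k^{-2/5}$. We also leave open the case $c=c_*$ in Euclidean space, and the threshold in other $\ell_p$ spaces.

## 7. Conclusion

A distance-sensitive representation can hide every cluster of diameter $\tau r$, whatever its size. For fixed $c>1+\tau$, small fixed error and inverse-polynomial $\delta$, this costs the same order of privacy loss as hiding one point. For fixed $1<c<1+\tau$, the optimal loss in Hamming space is larger by a factor of order $k$. In Euclidean space the jump from logarithmic to at least linear loss occurs at $\sqrt{1+\sqrt2\,\tau+\tau^2}$.

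## References

[1] P. Cesaretti, Differentially private distance-sensitive set representations, ICTCS, 2026.

[2] S. Patel, G. Persiano, J. Y. Seo, K. Yeo, Differentially private set representations, NeurIPS, 2024.

[3] M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen, Distance sensitive Bloom filters without false negatives, SODA, 2017.

[4] A. Kirsch, M. Mitzenmacher, Distance-sensitive Bloom filters, ALENEX, 2006.

[5] A. Andoni, P. Indyk, S. Mahabadi, S. Narayanan, Differentially private approximate near neighbor counting in high dimensions, NeurIPS, 2023.

[6] M. Aumüller, F. Boninsegna, F. Silvestri, Differentially private high-dimensional approximate range counting, revisited, FORC, 2025.

[7] N. Kandpal, E. Wallace, C. Raffel, Deduplicating training data mitigates privacy risks in language models, ICML, 2022.

[8] E. Debenedetti et al., Privacy side channels in machine learning systems, USENIX Security, 2024.

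[9] Y. Hu, A. Sanyal, B. Schölkopf, Provable privacy with non-private pre-processing, ICML, 2024.

[10] H. Asi, J. Duchi, O. Javidbakht, Element level differential privacy: the right granularity of privacy, arXiv:1912.04042, 2019.

[11] A. Epasto, V. Mirrokni, S. Narayanan, P. Zhong, k-Means clustering with distance-based privacy, NeurIPS, 2023.

[12] E. Kushilevitz, R. Ostrovsky, Y. Rabani, Efficient search for approximate nearest neighbor in high dimensional spaces, SIAM Journal on Computing 30 (2000).

[13] T. Christiani, A framework for similarity search with space-time tradeoffs using locality-sensitive filtering, SODA, 2017.

[14] F. McSherry, K. Talwar, Mechanism design via differential privacy, FOCS, 2007.

[15] R. Sibson, Information radius, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 14 (1969).

[16] B. Nakiboğlu, The Rényi capacity and center, IEEE Transactions on Information Theory 65 (2019).

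[17] I. Mironov, Rényi differential privacy, CSF, 2017.

[18] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis, Optimal compression of locally differentially private mechanisms, AISTATS, 2022.

[19] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan, Robust traceability from trace amounts, FOCS, 2015.

[20] R. Panigrahy, K. Talwar, U. Wieder, Lower bounds on near neighbor search via metric expansion, FOCS, 2010.

[21] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
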